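# Block Mean-Field Variational Inference with Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field variational inference replaces a posterior by the closest distribution under which prescribed groups of variables are independent. Existing end-to-end guarantees for the nonparametric problem require every group to be a single scalar. We determine the query complexity for $n$ blocks of any fixed dimension $b$, when the target is strongly log-concave and log-smooth with a fixed condition number. For $b\ge5$, reaching objective gap $\varepsilon$ takes $\Theta((n/\varepsilon)^{b/4})$ gradient queries. For $b\le4$ it takes $\tilde\Theta(n/\varepsilon)$ queries, provided $n$ is at least logarithmic in $n/\varepsilon$. With independent gradient noise, $b+2$ replaces $b$ in both statements. The algorithm queries pairs of nearby points. Each block draws its own pair independently while preserving its marginal, so one multilevel sample serves all blocks at once.

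**Keywords:** variational inference, query complexity, log-concavity, multilevel Monte Carlo, coordinate ascent

## 1 Introduction

We study the cost of approximating a distribution $\pi\propto e^{-V}$ by a product over blocks of variables. In a hierarchical regression, for example, each site has a short vector of strongly dependent coefficients. A useful approximation keeps the dependence within each site and discards the dependence between sites. This is the textbook form of mean-field variational inference (Bishop, 2006, Chapter 10).

Write $x=(x_1,\dots,x_n)\in\mathbb R^d$ with $x_i\in\mathbb R^b$ and $d=nb$. The problem is

$$
\min_{q\in\mathcal Q}\ F(q):=\mathrm{KL}(q\,\|\,\pi),\qquad \mathcal Q:=\{q_1\otimes\dots\otimes q_n:\ q_i\text{ a density on }\mathbb R^b\}. \tag{1.1}
$$

No parametric form is imposed on $q_i$. We measure error by the gap $\Delta(q):=F(q)-\inf_{\mathcal Q}F$, which is the shortfall in the evidence lower bound.

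Let $\mathcal C_k$ be the set of differentiable, $1$-strongly convex functions on $\mathbb R^k$ with $\kappa$-Lipschitz gradient.

**Assumption 1.1.** The potential $V$ belongs to $\mathcal C_d$, and its minimizer satisfies $|x^*|^2\le d$.

Rescaling makes the strong convexity parameter equal to one. A preliminary optimization of $V$, followed by a translation, secures the second condition.

For $b=1$, problem (1.1) has algorithms with end-to-end guarantees (Jiang et al., 2023; Du et al., 2024). For $b\ge2$, coordinate ascent is known to converge if its high-dimensional integrals are computed exactly (Arnese and Lacker, 2024; Lavenant and Zanella, 2024). To our knowledge, the number of evaluations of $V$ needed for $b\ge2$ has remained open. We determine it.

### 1.1 Query Complexity

The *exact oracle* returns $V(x)$ and $\nabla V(x)$. The *noisy oracle* returns $\nabla V(x)+\xi$, with a fresh $\xi\sim N(0,I_d)$ at each call. Set

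$$
\beta:=b\ \text{ for the exact oracle},\qquad \beta:=b+2\ \text{ for the noisy oracle}.
$$

An algorithm makes at most $N$ adaptive, possibly randomized queries. It then outputs a distribution $\hat q\in\mathcal Q$, which must be specified without further access to the oracle. Computation between queries is not counted. Define

$$
\mathcal E_N:=\inf_{\text{algorithms}}\ \sup_{V}\ \mathbb E\,\Delta(\hat q),
$$

where the supremum is over potentials satisfying Assumption 1.1.

**Theorem 1.2 (Minimax Error).** *Fix $b\ge1$ and $\kappa\ge3$. There are constants $c,C>0$, depending only on $b$ and $\kappa$, such that the following hold.*

*(a) If $\beta\ge5$, then for all $n\ge1$ and $N\ge3$,*
$$c\,nN^{-4/\beta}\le\mathcal E_N\le C\,nN^{-4/\beta}.$$

*(b) If $\beta\le4$, then for all $N\ge3$ and $n\ge C\log N$,*
$$\frac{c\,n}{N\log^7N}\le\mathcal E_N\le\frac{C\,n\log^8N}{N}.$$

### 1.2 Integration Bottleneck

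Given $q\in\mathcal Q$, coordinate ascent (CAVI) replaces $q_i$ by the density proportional to $e^{-U_i}$, where

$$
U_i(x_i):=\mathbb E_{X\sim q}\,V(x_i,X_{-i}). \tag{1.2}
$$

Each $U_i$ lies in $\mathcal C_b$, and each of its values is an integral over all other blocks.

A rough count shows where two natural estimators lose. The first draws independent points $X\sim q$ and regresses $\nabla_iV(X)$ on $X_i$. One sample serves every block, but the other blocks create noise of constant size. The usual nonparametric rate then gives the exponent $(b+2)/4$, even with an exact oracle. The second freezes $X_{-i}$ while varying $x_i$. Differences then have little noise, but the work must be repeated for each block, at a cost of a factor $n$.

### 1.3 Independently Coupled Queries

We move all blocks together. Each block independently draws two points $X_i,X_i'$ at distance about $h$, both with law $q_i$. We query at $X$ and at $X'$.

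From the viewpoint of block $i$, the other blocks have the correct joint law at both points. Their movement therefore causes no bias. Although $|X-X'|$ is of order $h\sqrt n$, the noise in $\nabla_iV(X)-\nabla_iV(X')$ is only of order $h$. Combining such differences across dyadic scales estimates all the $U_i$ from the same queries.

### 1.4 Contributions and Roadmap

*Algorithm* (Section 2). PairCAVI combines this estimator with a damped parallel CAVI step.

*Factor-graph specialization* (Section 3). If $V$ is a sum of local factors, each block may sample one of its own factors. The leading cost then does not depend on the number of factors (Corollary 5.6).

*Simultaneous estimation* (Section 4). The estimation error per block does not depend on $n$ (Theorem 4.5).

*Stable linear convergence* (Section 5). The damped update contracts at a rate independent of $n$, with no weak-interaction condition. It needs accurate potentials in $L^2$ only, and does not need accurate gradients (Proposition 5.4).

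*Lower bounds* (Section 6). For $\beta\ge5$, the matching bound holds even for non-interacting blocks. In this range, interactions increase the worst-case cost by at most a constant factor.

| Method | Block dimension | Guarantee | Cost for fixed $b,\kappa$ |
|---|---|---|---|
| PairCAVI, exact oracle | any | $\Delta\le\varepsilon$ | $\tilde O((n/\varepsilon)^{\max\{1,b/4\}})$ queries |
| PairCAVI, noisy oracle | any | $\Delta\le\varepsilon$ | $\tilde O((n/\varepsilon)^{\max\{1,(b+2)/4\}})$ queries |
| Jiang et al. (2023) | $1$ | $W_2^2\le\varepsilon$ | polynomial in $n$ and $1/\varepsilon$ |
| Du et al. (2024) | $1$ | $W_2^2\le\varepsilon$ | $\tilde O((n/\varepsilon)^3)$ evaluations of each partial derivative |
| Exact CAVI | any | $\Delta\le\varepsilon$ | assumes exact integration |

*Table 1.* Here $W_2$ is the Wasserstein distance to the minimizer of (1.1). Displacement convexity gives $W_2^2\le2\Delta$.

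### 1.5 Related Work

Jiang et al. (2023) optimize over polyhedral families of transport maps, using the compatibility of increasing maps on the line. Du et al. (2024) give a particle method for scalar marginals, which Nguyen and Vu (2026) extend beyond strong convexity. Yao and Yang (2022) analyze a Wasserstein gradient flow but do not control the particle approximation. Parametric families pose a different problem. Kim et al. (2025) treat mean-field location-scale families, and Park et al. (2026) prove a query lower bound for Gaussian variational inference that is nearly linear in $\kappa$.

Sampling from $\pi$ itself takes $\tilde O(\sqrt d)$ queries at fixed $\kappa$ (Altschuler and Chewi, 2024). Theorem 1.2 shows that computing the block mean-field approximation to constant gap is polynomially more expensive.

Several of our ingredients have precedents:

- Multilevel estimation of one parameter-dependent integral is due to Heinrich; see Heinrich and Sindambiwe (1999). We need $n$ such integrals from the same evaluations, where the parameter of each is an integration variable of all the others.
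- Lin et al. (2025) let each block draw its own randomness and evaluate a block-separable squared error through the blockwise laws, in decentralized proximal optimization. We use this device for the query pairs and for factor sampling.
- Each pair is one step of the proximal sampler of Lee et al. (2021).
- The damped update is the nonparametric form of the natural-gradient step of Hoffman et al. (2013). Lemma 5.2 follows the geodesic argument of Lavenant and Zanella (2024).
- The lower bounds adapt classical bump constructions (Bakhvalov, 1959; Tsybakov, 2009). Holzmüller and Bach (2023) obtain related approximation rates for a single Gibbs distribution on a cube.

## 2 The PairCAVI Method

From here on, $c$ and $C$ denote positive constants that depend only on $b$ and may change from line to line.

### 2.1 Algorithm Design

The method maintains potentials $\varphi_i\in\mathcal C_b$ and densities $q_i\propto e^{-\varphi_i}$. Define

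$$
M:=120\,b\kappa^4,\qquad A:=400M^2,\qquad \eta:=\frac1{8\kappa bA^2},\qquad \rho:=\frac{\eta}{2\kappa A^2}. \tag{2.1}
$$

**Algorithm 1 (PairCAVI).** The inputs are $\gamma\in(0,1/2]$ and an integer $J^*\ge0$. Start from $\varphi_i(x)=|x|^2/2$. For each $J=1,\dots,J^*$, repeat the following round $\lceil4/\rho\rceil$ times.

1. Compute the estimates $\tilde U_1,\dots,\tilde U_n$ in (2.2) at resolution $J$.
2. Let $\hat U_i$ be the projection of $\tilde U_i$ onto $\mathcal C_b$ in $L^2(q_i)$.
3. For every $i$, set $\varphi_i\leftarrow(1-\eta)\varphi_i+\eta\hat U_i$.

Return $q_1\otimes\dots\otimes q_n$.

Apart from the oracle calls, every operation concerns one block.

### 2.2 Query Protocol

Within a round, translate each block and add a constant to its potential so that $\varphi_i(0)=\min\varphi_i=0$. For levels $j=0,\dots,J$, set

$$
\theta:=\frac\gamma{40},\quad h:=\sqrt{\theta/\kappa},\quad h_j:=2^{1-j}h,\quad s:=\max\{\beta,4+2\gamma\},\quad N_j:=\big\lceil2^{sJ-\gamma(J-j)}\big\rceil .
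$$

A *level-$j$ pair* $(X,X')$ is drawn independently across blocks as follows.

- At level $0$, the points $X_i$ and $X_i'$ are independent draws from $q_i$.
- At level $j\ge1$, draw $X_i\sim q_i$ and $Y_i\sim N(X_i,h_j^2I)$. Then draw $X_i'$ from the density proportional to $q_i(x)\exp(-|x-Y_i|^2/2h_j^2)$.

In the second case, $X_i$ and $X_i'$ are independent and identically distributed given $Y_i$. Thus $X_i'\sim q_i$ at every level. Let $P_{ij}(y,y')>0$ be the density of $(X_i,X_i')$. It depends only on $q_i$ and the level, so the algorithm knows it. Let $D$ be the gradient returned at $X$ minus the gradient returned at $X'$.

Let $K_r$ be the uniform density on the centered ball of radius $r$ in $\mathbb R^b$. Define the vector-valued weights

$$
w_{i0}(x;y,y'):=x\;q_i(y')\int_0^1K_h(y-tx)\,dt,
$$

$$
w_{ij}(x;y,y'):=-(y-x)\,K_{h_j}(y'-x)\int_{1/2}^1K_{th_j}(y-x)\,\frac{dt}t\qquad(j\ge1).
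$$

One level-$j$ pair yields, for every block, the function

$$
Z_{ij}(x):=\frac{\langle w_{ij}(x;X_i,X_i'),\,D_i\rangle}{P_{ij}(X_i,X_i')}.
$$

Draw $N_j$ pairs at each level $j$, all independently, and let $\bar Z_{ij}$ be the average of the resulting functions. Let $\hat g$ be the average of the gradients returned at the first points of the level-$0$ pairs. The estimator is

$$
\tilde U_i(x):=\langle\hat g_i,x\rangle+\sum_{j=0}^{J-\ell_i(x)}\bar Z_{ij}(x),\qquad \ell_i(x):=\Big\lfloor\frac{\varphi_i(x)}{5\log2}\Big\rfloor . \tag{2.2}
$$

An empty sum is zero. The cutoff $\ell_i$ discards fine levels in the tails, where samples are scarce.

## 3 Specialization: Factor Graphs

Suppose that $V=\sum_{a=1}^mV_a$, where $V_a$ depends only on the blocks in a set $S_a$ with $|S_a|\le r$. Assume that $\nabla V_a$ is $L_a$-Lipschitz with $L_a>0$, and that

$$
\lambda_i:=\sum_{a:\,i\in S_a}L_a\le\kappa\qquad\text{for every }i. \tag{3.1}
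$$

A full gradient costs $m$ factor evaluations, and $m$ may be as large as order $n^r$.

For each pair, let block $i$ independently draw a factor $a$ with $i\in S_a$, with probability $L_a/\lambda_i$. It forms the map $H_i:=(\lambda_i/L_a)\nabla_iV_a$ and uses $D_i=H_i(X)-H_i(X')$. It computes $\hat g_i$ by averaging $\nabla_iV(0)+H_i(X)-H_i(0)$ over the level-$0$ pairs, in the translated coordinates of Section 2.2. This costs at most $3n$ factor evaluations per pair, plus $m$ per round.

**Proposition 3.1 (Sampled Factors).** *Every realization of $H_i$ is $\kappa$-Lipschitz and depends on at most $r$ blocks. Moreover, $\mathbb EH_i(x)=\nabla_iV(x)$ for every $x$.*

*Proof.* The Lipschitz constant is at most $\lambda_i\le\kappa$, and $H_i$ depends only on the blocks in $S_a$. Its mean is $\sum_{a:\,i\in S_a}\nabla_iV_a=\nabla_iV$. ∎

## 4 Estimation Analysis

### 4.1 Preliminaries

We use three standard facts. Let $q\propto e^{-\varphi}$, where $\varphi$ is $\lambda$-strongly convex on a convex domain.

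- *Poincaré inequality* (Brascamp and Lieb, 1976): $\operatorname{Var}_qf\le\lambda^{-1}\mathbb E_q|\nabla f|^2$.
- *Talagrand inequality* (Otto and Villani, 2000): $W_2^2(p,q)\le2\lambda^{-1}\mathrm{KL}(p\|q)$.
- *Displacement convexity* (Ambrosio et al., 2008): along a $W_2$-geodesic $(p_t)$,
$$\mathrm{KL}(p_t\|q)\le(1-t)\mathrm{KL}(p_0\|q)+t\,\mathrm{KL}(p_1\|q)-\tfrac\lambda2t(1-t)W_2^2(p_0,p_1).$$

**Lemma 4.1 (Gradient Bounds).** *Let $\varphi\in\mathcal C_b$ have minimizer $\mu$, and let $q\propto e^{-\varphi}$. Then $\mathbb E_q|X-\mu|^2\le b$. If $\nabla u$ is $\kappa$-Lipschitz, then both $|\nabla u(\mu)|$ and $\|\nabla u\|_{L^2(q)}$ are at most $\sqrt{\kappa b\operatorname{Var}_qu}+\kappa\sqrt b$.*

*Proof.* Integration by parts gives $\mathbb E_q\langle\nabla\varphi(X),X-\mu\rangle=b$. Strong convexity and cocoercivity then give $\mathbb E_q|X-\mu|^2\le b$ and $\mathbb E_q|\nabla\varphi|^2\le\kappa b$. Integrating by parts again,

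$$|\mathbb E_q\nabla u|=|\mathbb E_q[(u-\mathbb E_qu)\nabla\varphi]|\le\sqrt{\kappa b\operatorname{Var}_qu}.$$

Finally, $|\nabla u(\mu)-\mathbb E_q\nabla u|^2$ and $\mathbb E_q|\nabla u-\mathbb E_q\nabla u|^2$ sum to $\mathbb E_q|\nabla u(X)-\nabla u(\mu)|^2\le\kappa^2b$. ∎

The lemma applies to members of $\mathcal C_b$ and to differences of two members. In particular, a sequence in $\mathcal C_b$ that is bounded in $L^2(q)$ has locally bounded gradients and values. By the Arzelà–Ascoli theorem, the convex set $\mathcal C_b$ is closed in $L^2(q)$, so the projection in Algorithm 1 is well defined.

### 4.2 Single-Level Estimates

**Lemma 4.2 (Moments of a Difference).** *For a level-$j$ pair with $j\ge1$ and the exact oracle,*

$$
\mathbb E[D_i\mid X_i=y,X_i'=y']=\nabla U_i(y)-\nabla U_i(y'),
$$

$$
\mathbb E[|D_i|^2\mid X_i=y,X_i'=y']\le4b\kappa^2h_j^2+2\kappa^2|y-y'|^2 .
$$

*At level $0$ the same holds with $h_j$ replaced by $1$. The noisy oracle adds $2b$ to the second bound.*

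*Proof.* Both $X_{-i}$ and $X_{-i}'$ have law $\bigotimes_{k\ne i}q_k$, and they are independent of $(X_i,X_i')$. This proves the first identity.

Put $f(z)=\nabla_iV(y,z)$. Then $|D_i|\le|f(X_{-i})-f(X_{-i}')|+\kappa|y-y'|$. Given $Y_{-i}$, the points $X_{-i}$ and $X_{-i}'$ are independent draws from one $h_j^{-2}$-strongly log-concave law. Each of the $b$ components of $f$ is $\kappa$-Lipschitz. The Poincaré inequality therefore gives $\mathbb E|f(X_{-i})-f(X_{-i}')|^2\le2b\kappa^2h_j^2$.

At level $0$, apply the same argument to the $1$-strongly log-concave law $\bigotimes_{k\ne i}q_k$. The oracle noise is independent and centered, and contributes $2b$. ∎

For the rest of this section, fix a block and drop the index $i$. Let $g=\mathbb E_q\nabla U$ and define

$$
R(x):=U(x)-\langle g,x\rangle-c_0,\qquad R_j:=R*K_{2^{-j}h},
$$

with $c_0$ chosen so that $R_0(0)=0$.

**Lemma 4.3 (Telescoping Means).** *We have $\mathbb EZ_0(x)=R_0(x)$, and $\mathbb EZ_j(x)=R_j(x)-R_{j-1}(x)$ for $j\ge1$.*

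*Proof.* By Lemma 4.2,
$$\mathbb EZ_j(x)=\iint\langle w_j(x;y,y'),\nabla R(y)-\nabla R(y')\rangle\,dy\,dy'.$$
The term containing $\nabla R(y')$ vanishes. For $j=0$ this is because $\mathbb E_q\nabla R=0$. For $j\ge1$ it is because $w_j$ is odd in $y-x$.

For $j=0$, the remaining term is $\int_0^1\langle x,\nabla R_0(tx)\rangle\,dt=R_0(x)$. For $j\ge1$, let $\zeta$ be uniform on the unit ball. The remaining term is

$$
-\int_{1/2}^1\mathbb E\langle h_j\zeta,\nabla R(x+th_j\zeta)\rangle\,dt=\mathbb ER(x+h_j\zeta/2)-\mathbb ER(x+h_j\zeta)=R_j(x)-R_{j-1}(x).\qquad∎
$$

**Lemma 4.4 (Variance of a Level).** *Let $B(x):=\kappa^2h^{-b}(1+|x|)^4$. For every $j\ge0$,*

$$
\mathbb EZ_j(x)^2\le C\,B(x)\,2^{j(\beta-4)}e^{(1+4\theta)\varphi(x)} .
$$

*Proof.* *Step 1: Local variation of the density.* Write $q=e^{-\varphi}/\mathcal Z$, so that $(2\pi/\kappa)^{b/2}\le\mathcal Z\le(2\pi)^{b/2}$. Smoothness gives $|\nabla\varphi|^2\le2\kappa\varphi$, and hence $\sqrt\varphi$ is $\sqrt{\kappa/2}$-Lipschitz. Since $\kappa h^2=\theta$, Young's inequality gives

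$$
(1-\theta)\varphi(x)-1\le\varphi(y)\le(1+\theta)\varphi(x)+1\qquad\text{whenever }|y-x|\le h. \tag{4.1}
$$

*Step 2: Level zero.* The probability density $k(y)=\int_0^1K_h(y-tx)\,dt$ is bounded by $Ch^{-b}$. It is supported within distance $h$ of the segment $[0,x]$. On that set, $|y|\le|x|+1$, and convexity and (4.1) give $q(y)\ge ce^{-(1+\theta)\varphi(x)}$. By Lemmas 4.1 and 4.2,

$$
\mathbb EZ_0(x)^2\le C\kappa^2|x|^2\int\frac{k(y)^2}{q(y)}(1+|y|^2)\,dy\le CB(x)e^{(1+\theta)\varphi(x)}.
$$

*Step 3: The pair density.* Let $j\ge1$, so that $h_j\le h$. Let $\mathcal N$ be the density of $N(0,h_j^2I)$. Then

$$
P_j(y,y')=q(y)q(y')\int\frac{\mathcal N(z-y)\,\mathcal N(z-y')}{(q*\mathcal N)(z)}\,dz .
$$

Bounding $\varphi$ below by its tangent at $z$ gives

$$(q*\mathcal N)(z)\le q(z)\,e^{h_j^2|\nabla\varphi(z)|^2/2}\le\mathcal Z^{-1}e^{-(1-\theta)\varphi(z)}.$$

Suppose $y$ and $y'$ lie within distance $h_j$ of $x$, and restrict $z$ to the same ball. Each Gaussian factor is then at least $ch_j^{-b}$. Using (4.1) and $2(1+\theta)-(1-\theta)^2\le1+4\theta$, we obtain

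$$
P_j(y,y')\ge c\,h_j^{-b}e^{-(1+4\theta)\varphi(x)} .
$$

*Step 4: Fine levels.* The weight $w_j$ is supported on such pairs $(y,y')$, a set of volume $Ch_j^{2b}$. It satisfies $|w_j|\le Ch_j^{1-2b}$. Hence

$$\iint\frac{|w_j|^2}{P_j}\le Ch_j^{2-b}e^{(1+4\theta)\varphi(x)}.$$

On this set, Lemma 4.2 bounds the conditional second moment of $D$ by $C\kappa^2h_j^2$ for the exact oracle, and by $C\kappa^2$ for the noisy oracle. In both cases, $\mathbb EZ_j(x)^2\le C\kappa^2h_j^{4-\beta}e^{(1+4\theta)\varphi(x)}$. The claim follows because $h^{4-\beta}\le h^{-b}$. ∎

### 4.3 Simultaneous Estimation

**Theorem 4.5 (Estimation Error).** *A round at resolution $J$ uses at most $C2^{sJ}/\gamma$ queries. For every block $i$,*

$$
\mathbb E\operatorname{Var}_{q_i}(\hat U_i-U_i)\le\Gamma\,16^{-J},\qquad\Gamma:=C(\kappa/\gamma)^{b+3}.
$$

*Proof.* The query count is $2\sum_jN_j\le C2^{sJ}/\gamma$. Let $\tilde R(x)$ denote the sum in (2.2). Write $\ell=\ell(x)$, so that $2^\ell\le e^{\varphi(x)/5}\le2^{\ell+1}$.

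*Step 1: Variance.* Since $\beta\le s$ and $s-4\ge2\gamma$,

$$
\frac{2^{j(\beta-4)}}{N_j}\le16^{-J}2^{-(s-4-\gamma)(J-j)}\le16^{-J}2^{-\gamma(J-j)} .
$$

The sum of the right side over $j\le J-\ell$ is at most $C\gamma^{-1}16^{-J}e^{-\gamma\varphi(x)/5}$. The levels are independent and $4\theta=\gamma/10$, so Lemma 4.4 gives

$$
\operatorname{Var}\tilde R(x)\le C\gamma^{-1}16^{-J}B(x)\,e^{(1-\gamma/10)\varphi(x)} . \tag{4.2}
$$

*Step 2: Bias.* If $\ell\le J$, Lemma 4.3 gives $\mathbb E\tilde R(x)=R_{J-\ell}(x)$. Smoothness and the symmetry of the kernel give $|R_{J-\ell}(x)-R(x)|\le\kappa h^24^{\ell-J}\le4^{\ell-J}$.

If $\ell>J$, then $\tilde R(x)=0$. We have $|R(0)|\le\kappa h^2\le1$ and $|\nabla R(y)|\le\kappa(|y|+\sqrt b)$, so $|R(x)|\le C\kappa(1+|x|)^2$.

In both cases the squared bias is at most $CB(x)16^{\ell-J}\le CB(x)16^{-J}e^{4\varphi(x)/5}$. It therefore also obeys the bound (4.2).

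*Step 3: Integration.* Using $1/\mathcal Z\le C\kappa^{b/2}$ and $\varphi(x)\ge|x|^2/2$,

$$
\mathbb E\|\tilde R-R\|_{L^2(q)}^2\le\frac{C\kappa^{2+b/2}h^{-b}}{\gamma\,16^J}\int(1+|x|)^4e^{-\gamma|x|^2/20}\,dx\le C\kappa^{b+2}\gamma^{-b-3}16^{-J}.
$$

For the linear part, the Poincaré inequality gives $\operatorname{Var}_q\langle\hat g-g,\cdot\rangle\le|\hat g-g|^2$. Applied to the full product measure, it also gives $\mathbb E|\hat g-g|^2\le b(\kappa^2+1)/N_0\le C\kappa^216^{-J}$. This proves the claimed bound for $\tilde U$.

*Step 4: Projection.* The set $\mathcal C_b$ contains $U+t$ for every constant $t$. Projection does not increase the distance to any of these functions. Hence $\operatorname{Var}_q(\hat U-U)\le\operatorname{Var}_q(\tilde U-U)$. ∎

## 5 Convergence Theory

We now show that the error controlled by Theorem 4.5 is the only error that the outer iteration needs to control. Throughout this section, $q_i\propto e^{-\varphi_i}$ with $\varphi_i\in\mathcal C_b$, and $U_i$ is given by (1.2).

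### 5.1 Core Technical Lemmas

Replacing only $q_i$ by $p_i$ changes $F$ by

$$
\Phi_i(p_i):=\int(U_i-\varphi_i)\,d(p_i-q_i)+\mathrm{KL}(p_i\|q_i).
$$

**Lemma 5.1 (Parallel Changes).** *If $p\in\mathcal Q$ and $F(p)<\infty$, then*

$$
\Big|F(p)-F(q)-\sum_i\Phi_i(p_i)\Big|\le\frac{\kappa-1}2\sum_iW_2^2(p_i,q_i).
$$

*Proof.* Couple $X_i\sim q_i$ and $Y_i\sim p_i$ optimally, and independently across blocks. Entropy is additive, and $\mathbb EV(Y_i,X_{-i})=\int U_i\,dp_i$. The quantity inside the absolute value is therefore the mean of

$$
[V(Y)-V(X)]-\sum_i[V(Y_i,X_{-i})-V(X)] .
$$

The first bracket and the sum each equal $\langle\nabla V(X),Y-X\rangle$ plus a remainder between $\frac12|Y-X|^2$ and $\frac\kappa2|Y-X|^2$. ∎

**Lemma 5.2 (Gap Bound).** *Let $\psi_i=U_i-\varphi_i-\mathbb E_{q_i}(U_i-\varphi_i)$. Then*
$$\Delta(q)\le\kappa\sum_i\log\mathbb E_{q_i}e^{-\psi_i}.$$

*Proof.* Take $p\in\mathcal Q$ with $F(p)<\infty$, and put $W^2=W_2^2(p,q)=\sum_iW_2^2(p_i,q_i)$. The product $p_t$ of the blockwise geodesics from $q_i$ to $p_i$ is a geodesic that stays in $\mathcal Q$. Lemma 5.1 and displacement convexity give

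$$
\sum_i\inf\Phi_i-\tfrac{\kappa-1}2t^2W^2\le F(p_t)-F(q)\le t\,(F(p)-F(q))-\tfrac12t(1-t)W^2 .
$$

At $t=1/\kappa$ the terms in $W^2$ cancel. The Gibbs variational principle gives $\inf\Phi_i=-\log\mathbb E_{q_i}e^{-\psi_i}$. Taking the infimum over $p$ finishes the proof. ∎

The next lemma converts these exponential moments into variances. Its proof is in Appendix A.

**Lemma 5.3 (Variance Comparison).** *Let $\varphi,U\in\mathcal C_b$, $q\propto e^{-\varphi}$ and $p\propto e^{-U}$. Then*
$$\operatorname{Var}_p(U-\varphi)\le A\operatorname{Var}_q(U-\varphi).$$

We use it in the following form. Let $\psi$ be $U-\varphi$ centered under $q$, and let $\Lambda(t)=\log\mathbb E_qe^{-t\psi}$. Then $\Lambda(0)=\Lambda'(0)=0$. Also, $\Lambda''(t)$ is the variance of $\psi$ under the density with potential $(1-t)\varphi+tU\in\mathcal C_b$. Applying the lemma to this potential and $\varphi$, in both orders, gives

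$$
A^{-1}\operatorname{Var}_q\psi\le\Lambda''(t)\le A\operatorname{Var}_q\psi\qquad(0\le t\le1). \tag{5.1}
$$

### 5.2 Descent with Inexact Potentials

**Proposition 5.4 (One Round).** *Let $\hat U_1,\dots,\hat U_n\in\mathcal C_b$ be arbitrary, and let $q^+\in\mathcal Q$ have potentials $(1-\eta)\varphi_i+\eta\hat U_i$. Then*

$$
\Delta(q^+)\le(1-\rho)\Delta(q)+\sum_ie_i,\qquad e_i:=\operatorname{Var}_{q_i}(\hat U_i-U_i).
$$

*Proof.* Put $v_i=\operatorname{Var}_{q_i}(\hat U_i-\varphi_i)$ and $\omega_i=\eta\sqrt{Av_i}$. Let $\Lambda_i$ be the function in (5.1) for the pair $(\varphi_i,\hat U_i)$.

*Step 1: Size of the update.* By (5.1),

$$
\int(\hat U_i-\varphi_i)\,d(q_i^+-q_i)=-\Lambda_i'(\eta)\le-\frac{\eta v_i}A,\qquad \mathrm{KL}(q_i^+\|q_i)=\int_0^\eta t\Lambda_i''(t)\,dt\le\frac{\omega_i^2}2 .
$$

Talagrand's inequality gives $W_2(q_i^+,q_i)\le\omega_i$.

*Step 2: Effect of the estimation error.* Let $u=\hat U_i-U_i$ and $I=|\int u\,d(q_i^+-q_i)|$.

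If $\omega_i\le1$, then by (5.1),
$$\chi^2(q_i^+\|q_i)=\exp\big(\Lambda_i(2\eta)-2\Lambda_i(\eta)\big)-1\le\exp(\omega_i^2)-1\le2\omega_i^2 .$$
The Cauchy–Schwarz inequality gives $I\le\omega_i\sqrt{2e_i}$.

If $\omega_i>1$, an optimal coupling and Lemma 4.1 give
$$I\le\|\nabla u\|_{L^2(q_i)}\,\omega_i+\tfrac\kappa2\omega_i^2\le\omega_i\sqrt{\kappa be_i}+2\kappa b\,\omega_i^2 .$$

In both cases, Young's inequality gives $I\le3\kappa b\,\omega_i^2+e_i/2$.

*Step 3: Descent.* Combine these bounds with Lemma 5.1. Since $4\kappa b\,\omega_i^2=\eta v_i/(2A)$ by (2.1),

$$
F(q^+)-F(q)\le\sum_i\Big(-\frac{\eta v_i}A+4\kappa b\,\omega_i^2+\frac{e_i}2\Big)=-\frac\eta{2A}\sum_iv_i+\frac12\sum_ie_i .
$$

*Step 4: Contraction.* Lemma 5.2 and (5.1), now for the pairs $(\varphi_i,U_i)$, give

$$
\Delta(q)\le\frac{\kappa A}2\sum_i\operatorname{Var}_{q_i}(U_i-\varphi_i)\le\kappa A\sum_i(v_i+e_i).
$$

Substitute the resulting lower bound on $\sum_iv_i$ into Step 3, and use $\eta/A\le1$. ∎

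### 5.3 Main Result

**Theorem 5.5 (Upper Bound).** *Let Assumption 1.1 hold, and let $N\ge3$. For suitable $\gamma$ and $J^*$, PairCAVI uses at most $N$ queries in $O(\rho^{-1}\log N)$ rounds, and its output satisfies*

$$
\mathbb E\Delta(\hat q)\le C\kappa^{b+71}\,n\cdot\begin{cases}N^{-4/\beta},&\beta\ge5,\\ N^{-1}(\log N)^{b+4},&\beta\le4.\end{cases}
$$

*Proof.* *Step 1: Initialization.* Let $\Delta_J$ be the expected gap after the rounds at resolution $J$. The initial distribution is $N(0,I_d)$. Since $\frac12|x-x^*|^2\le V(x)-V(x^*)\le\frac\kappa2|x-x^*|^2$, we have

$$\Delta_0\le\mathrm{KL}(N(0,I_d)\|\pi)\le\tfrac\kappa2(d+|x^*|^2)\le\kappa bn.$$

We may assume $\Gamma\ge\kappa b$.

*Step 2: Recursion.* We have $(1-\rho)^{\lceil4/\rho\rceil}\le1/32$. Proposition 5.4 and Theorem 4.5, applied conditionally in each round, give

$$\Delta_J\le\frac{\Delta_{J-1}}{32}+\frac{n\Gamma}{\rho}16^{-J}.$$

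By induction, $\Delta_J\le2n\Gamma\rho^{-1}16^{-J}$.

*Step 3: Budget.* Resolutions $1,\dots,J$ use at most $C2^{sJ}/(\gamma\rho)$ queries in total. Let $J^*$ be the largest $J\ge1$ for which this bound is at most $N$, or $0$ if there is none. Because $4/s\le1$, maximality gives $16^{-J^*}\le C(\gamma\rho)^{-1}N^{-4/s}$. Since $\rho^{-1}=C\kappa^{34}$,

$$
\Delta_{J^*}\le C\kappa^{b+71}\gamma^{-b-4}\,nN^{-4/s}.
$$

If $\beta\ge5$, take $\gamma=1/2$, so that $s=\beta$. If $\beta\le4$, take $\gamma=1/(2\log N)$, so that $s=4+2\gamma$ and $N^{-4/s}\le2/N$. ∎

**Corollary 5.6 (Factor Graphs).** *Let Assumption 1.1 and (3.1) hold, with $b\ge5$, $\kappa$ and $r$ fixed. For $\varepsilon\le n/2$, the variant in Section 3 achieves $\mathbb E\Delta(\hat q)\le\varepsilon$ with*

$$O\big(n\,(n/\varepsilon)^{b/4}+m\log(n/\varepsilon)\big)$$

*evaluations of factor gradients.*

*Proof.* By Proposition 3.1, the mean identity in Lemma 4.2 still holds. The second-moment bound used only that $\nabla_iV$ is $\kappa$-Lipschitz, so it holds conditionally on the sampled factor. Each summand of $\hat g_i$ is unbiased, with variance at most $\mathbb E|H_i(X)-H_i(0)|^2\le\kappa^2rb$. Theorem 4.5 therefore holds with $r\Gamma$ in place of $\Gamma$. Apply the proof of Theorem 5.5 and the cost count of Section 3. ∎

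## 6 Lower Bounds

Both constructions use potentials $|x|^2+W(x)$, where $W$ is smooth, $\|\nabla^2W\|\le1$ and $\nabla W(0)=0$. These satisfy Assumption 1.1 for every $\kappa\ge3$.

### 6.1 The Cost of Resolving Each Block

**Theorem 6.1 (Resolution Bound).** *For $\kappa\ge3$ and all $n,N\ge1$, we have $\mathcal E_N\ge c\,nN^{-4/\beta}$.*

*Proof.* *Step 1: Instances.* Fix a nonzero smooth function $w$ with compact support in $(0,1)^b$ and $\|\nabla^2w\|\le1$. Let $1/h$ be a positive integer. Split $[0,1]^b$ into $h^{-b}$ cubes $Q_k=z_k+[0,h]^b$, and put $w_k(x)=h^2w((x-z_k)/h)$. For signs $\sigma=(\sigma_{ik})$, define

$$
V_\sigma(x)=\sum_i\Big(|x_i|^2+\sum_k\sigma_{ik}w_k(x_i)\Big).
$$

The target $\pi_\sigma$ belongs to $\mathcal Q$. Relative entropy dominates squared Hellinger distance, so

$$
\Delta(\hat q)\ge\sum_{i,k}\mathcal L_{ik}(\sigma),\qquad\mathcal L_{ik}(\sigma):=\int_{Q_k}\big(\sqrt{\hat q_i}-\sqrt{\pi_{\sigma,i}}\big)^2 .
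$$

*Step 2: Separation.* Let $\sigma'$ be $\sigma$ with entry $(i,k)$ flipped. On $Q_k$, both $\pi_{\sigma,i}$ and $\pi_{\sigma',i}$ are at least $c$, and their log-ratio is $\pm2w_k$ plus a constant. Hence

$$
\int_{Q_k}\big(\sqrt{\pi_{\sigma,i}}-\sqrt{\pi_{\sigma',i}}\big)^2\ge c\min_{t\in\mathbb R}\int_{Q_k}(w_k-t)^2\ge ch^{b+4}.
$$

Let $T_{ik}(\sigma)$ be the total variation distance between the laws of the transcript under $\sigma$ and $\sigma'$. The transcript includes the algorithm's random choices. By the triangle inequality in $L^2(Q_k)$,

$$
\mathbb E_\sigma\mathcal L_{ik}(\sigma)+\mathbb E_{\sigma'}\mathcal L_{ik}(\sigma')\ge ch^{b+4}\,(1-T_{ik}(\sigma)). \tag{6.1}
$$

*Step 3: Information.* Let $N_{ik}$ count the queries whose $i$th block lies in the interior of $Q_k$. With the exact oracle, the two runs agree until such a query occurs. Thus $T_{ik}(\sigma)\le\mathbb E_\sigma N_{ik}$.

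With the noisy oracle, the two gradients differ by at most $Ch$, and only on those queries. The chain rule and Pinsker's inequality give $T_{ik}(\sigma)^2\le Ch^2\,\mathbb E_\sigma N_{ik}$.

Since $\sum_{i,k}N_{ik}\le nN$, the average of $\mathbb E_\sigma N_{ik}$ over $(\sigma,i,k)$ is at most $Nh^b$. Choose $1/h=\lceil(CN)^{1/\beta}\rceil$ with $C$ large. The average of $T_{ik}(\sigma)$ is then at most $1/2$ for either oracle. Summing (6.1) over $(i,k)$ and averaging over $\sigma$ gives expected gap at least $cnh^4$. ∎

The proof uses the budget only through $\sum_{i,k}N_{ik}\le nN$. Viewing $V_\sigma$ as a sum of $n$ one-block factors shows that the first term in Corollary 5.6 is also necessary.

### 6.2 The Cost of Interaction

For small blocks the dominant cost is integration, so the hard instances must couple many blocks.

**Theorem 6.2 (Integration Bound).** *For $\kappa\ge3$, $N\ge3$ and $n\ge C\log N$, we have $\mathcal E_N\ge c\,n/(N\log^7N)$.*

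*Proof.* The exact oracle can simulate the noisy one, so we treat the exact oracle. Let $G=2\lceil C_0\log N\rceil$, with $C_0$ chosen in Step 3. Form $\lfloor n/G\rfloor$ groups of $G$ blocks. Give each group an independent copy of the instance below, and give each remaining block the potential $|x_i|^2$. The gap is then at least the sum of the gaps of the groups.

*Step 1: Instance for one group.* Let $d_0=Gb$, and denote the scalar coordinates by $x^1,\dots,x^{d_0}$. Take a smooth even function $\chi:\mathbb R\to[0,1]$ such that

- $\chi(t)=0$ for $|t|\le1/(8d_0)$ and $\chi(t)=1$ for $|t|\ge1/(4d_0)$;
- $|\chi'|\le Cd_0$ and $|\chi''|\le Cd_0^2$.

Set $\Xi(x)=\prod_l\chi(x^l)$ and $\nu=N(0,I/2)$. A union bound gives $\mathbb E_\nu\Xi\ge1/2$.

Let $\delta=(32N)^{-1/2}$ and draw a uniform sign $\tau$. Given $\tau$, draw independent signs $\sigma(k)$ with means $\delta\tau k^1$, one for each $k\in\{\pm1\}^{d_0}$. Define

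$$W(x)=a\,\Xi(x)\,\sigma(\operatorname{sgn}x),\qquad a=c_1d_0^{-3}.$$

This function is smooth, and its Hessian entries are at most $Cad_0^2$ in absolute value. Choose $c_1$ so that $\|\nabla^2W\|\le1$ and $\sqrt{a/2}\le2^{-b}/10$.

Put $u(x)=\Xi(x)\operatorname{sgn}x^1$ and $\xi(k)=\sigma(k)-\delta\tau k^1$. Up to an additive constant, the objective of the group is

$$
\mathcal H(q)=\mathrm{KL}(q\|\nu)+\mathbb E_qW=\mathrm{KL}(q\|\nu)+a\delta\tau\,\mathbb E_qu+a\,\mathbb E_q[\Xi(X)\,\xi(\operatorname{sgn}X)].
$$

*Step 2: The last term is uniformly small.* Split the group into two halves, and view $\xi$ as an $S\times S$ matrix with $S=2^{d_0/2}$. Given $\tau$, its entries are independent, centered and bounded by $2$. Expanding the trace gives $\mathbb E\operatorname{tr}[(\xi\xi^\top)^2]\le32S^3$. Hence, with probability at least $9/10$, its operator norm is at most $5S^{3/4}$. Call this event $\Omega$.

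Let $q$ be a block product with $\mathrm{KL}(q\|\nu)\le a$. By Pinsker's inequality, each $q_i$ gives every orthant of $\mathbb R^b$ mass at most $1.1\cdot2^{-b}$. The two halves are independent under $q$, so $\mathbb E_q[\Xi\,\xi]=v^\top\xi v'$ for two nonnegative vectors $v,v'$. The entries of each vector sum to at most $1$ and are bounded by $1.1^{G/2}/S$. On $\Omega$, simultaneously for all such $q$,

$$
|\mathbb E_q[\Xi\,\xi]|\le5S^{-1/4}\,1.1^{G/2}\le\zeta:=5\cdot0.93^{G/2}.
$$

*Step 3: A good output reveals $\tau$.* Choose $C_0$ large enough that $\zeta\le a\delta^2/64$, and work on $\Omega$. Let $t=a\delta/4$. The block product $q'=(1-t\tau\operatorname{sgn}x^1)\,\nu$ satisfies $\mathrm{KL}(q'\|\nu)\le t^2\le a$ and $\tau\mathbb E_{q'}u\le-t/2$. Thus

$$\mathcal H(q')\le-(a\delta)^2/16+a\zeta.$$

On the other hand, every block product $q$ with $\tau\mathbb E_qu\ge0$ satisfies $\mathcal H(q)\ge-a\zeta$. This follows from Step 2 when $\mathrm{KL}(q\|\nu)\le a$, and from $|W|\le a$ otherwise. Every such $q$ therefore has gap at least $(a\delta)^2/32$.

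*Step 4: The sign $\tau$ remains hidden.* Treat the other groups as internal randomness of the algorithm. Each query can be answered after revealing one value $\sigma(k)$. By the chain rule, the relative entropy between the transcripts under $\tau=1$ and $\tau=-1$ is at most

$$N\delta\log\frac{1+\delta}{1-\delta}\le4N\delta^2=\frac18.$$

By Pinsker's inequality, every test for $\tau$ errs with probability at least $3/8$. Apply this to the test $-\operatorname{sgn}\mathbb E_{\hat q}u$, with ties broken arbitrarily. With probability at least $3/8-1/10$, the event $\Omega$ holds and $\tau\mathbb E_{\hat q}u\ge0$.

The expected gap of the group is thus at least $ca^2\delta^2\ge c/(G^6N)$. There are at least $n/(2G)$ groups. ∎

Theorems 5.5, 6.1 and 6.2 together prove Theorem 1.2.

## 7 Conclusion and Future Work

For a fixed condition number, block mean-field variational inference has query exponent $\max\{1,b/4\}$ in $n/\varepsilon$. Blocks of dimension up to four cost the same as scalar blocks, up to logarithms. Beyond four, the cost is set by the resolution needed within each block, and our bounds match up to constants. Independent gradient noise lowers the threshold from four to two.

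Several questions remain. Our dependence on $\kappa$ is polynomial, but we have not optimized it and do not claim that it is sharp. For $\beta\le4$, the bounds differ by logarithmic factors. We count queries and do not analyze the arithmetic cost of the $b$-dimensional integrations and projections. Finally, our lower bounds concern the objective gap, and Wasserstein accuracy alone may be cheaper to reach.

## Appendix A. Proof of Lemma 5.3

Translate so that $U$ is minimized at $0$. Let $\psi$ be $U-\varphi$ centered under $q$, and let $v=\mathbb E_q\psi^2$.

*Step 1: A weighted Poincaré inequality.* We combine a drift estimate with a local Poincaré inequality, as in Bakry et al. (2008). Let $m(x)=1/(b+|x|^2)$. Then

$$\langle\nabla U(x),m(x)x\rangle-\operatorname{div}(m(x)x)\ge1-2b\,m(x).$$

Let $f$ be locally Lipschitz, with $f$ and $\nabla f$ of polynomial growth. Integration by parts gives

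$$
\mathbb E_p[f^2(1-2bm)]\le2\,\mathbb E_p[f\langle\nabla f,mx\rangle]\le\tfrac14\mathbb E_pf^2+4\,\mathbb E_p[m|\nabla f|^2].
$$

Let $\mathcal B=\{|x|^2\le7b\}$. We have $2bm\le1/4$ outside $\mathcal B$, and $2bm\le2$ on $\mathcal B$. Hence

$$\mathbb E_pf^2\le4\,\mathbb E_p[f^2\mathbf 1_{\mathcal B}]+8\,\mathbb E_p[m|\nabla f|^2].$$

Subtract a constant from $f$ so that $\mathbb E_p[f\mathbf 1_{\mathcal B}]=0$. The Poincaré inequality for $p$ restricted to $\mathcal B$ gives

$$\mathbb E_p[f^2\mathbf 1_{\mathcal B}]\le\mathbb E_p[|\nabla f|^2\mathbf 1_{\mathcal B}]\le8b\,\mathbb E_p[m|\nabla f|^2].$$

We conclude that $\operatorname{Var}_pf\le40b\,\mathbb E_p[m|\nabla f|^2]$.

*Step 2: Functions of $\psi$.* Let $\mu$ minimize $\varphi$. Strong convexity and Lemma 4.1 give

$$|\mu|\le|\nabla U(\mu)|=|\nabla\psi(\mu)|\le\kappa\sqrt b\,(1+\sqrt v).$$

Also, $|\nabla\psi(0)|=|\nabla\varphi(0)|\le\kappa|\mu|$. Thus $|\nabla\psi(x)|\le\kappa^2\sqrt b\,(1+\sqrt v)+\kappa|x|$, which implies $m|\nabla\psi|^2\le3\kappa^4(1+v)$. By Step 1, every continuous piecewise linear $k:\mathbb R\to\mathbb R$ with finitely many pieces satisfies

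$$
\operatorname{Var}_pk(\psi)\le M(1+v)\,\mathbb E_p[k'(\psi)^2]. \tag{A.1}
$$

At a breakpoint, $|k'|$ denotes the larger of the two absolute slopes.

If $v\ge1/(100M)$, take $k$ to be the identity. This gives $\operatorname{Var}_p\psi\le M(1+v)\le101M^2v$, as required. From now on assume $v<1/(100M)$, so that $M(1+v)\le2M$.

*Step 3: The set where $p$ is much larger than $q$.* Write $p=e^{-\psi}q/\mathcal Z$. Jensen's inequality gives $\mathcal Z\ge1$. Chebyshev's inequality gives $q(|\psi|\ge1)\le v$, and therefore

$$
p(\psi\ge-1)\ge\frac{e^{-1}(1-v)}{\mathcal Z}\ge\frac1{3\mathcal Z},\qquad p(-2\le\psi\le-1)\le\frac{8v}{\mathcal Z}.
$$

Let $k$ equal $1$ on $(-\infty,-2]$, equal $0$ on $[-1,\infty)$, and be linear in between. By (A.1),

$$
p(\psi\le-2)\,p(\psi\ge-1)\le\operatorname{Var}_pk(\psi)\le\frac{16Mv}{\mathcal Z}.
$$

Hence $p(\psi\le-2)\le48Mv\le1/2$.

*Step 4: The second moment.* Now let $k(t)=\max\{-2-t,0\}$. The variable $k(\psi)$ vanishes with $p$-probability at least $1/2$. The Cauchy–Schwarz inequality and (A.1) give

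$$
\mathbb E_pk(\psi)^2\le2\operatorname{Var}_pk(\psi)\le4M\,p(\psi\le-2)\le192M^2v .
$$

Since $p\le8q$ on $\{\psi>-2\}$,

$$\mathbb E_p\max\{\psi,-2\}^2\le8v+4\,p(\psi\le-2)\le(8+192M)v.$$

Finally, $\psi=\max\{\psi,-2\}-k(\psi)$ and $M\ge120$. Therefore

$$\operatorname{Var}_p\psi\le\mathbb E_p\psi^2\le(16+384M+384M^2)\,v\le400M^2v=Av.\qquad∎$$
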